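\documentclass{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\title{Dominant eigenvalues and bounded decompositions of symmetric tensor trains via a von Neumann inequality for commuting matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that any number of commuting $r\times r$ contractions satisfy von Neumann's inequality with the constant $\exp(\mathcal{O}(\log^5 r))$, whatever the degree of the polynomial. More generally, the convex hull of the joint numerical range of commuting $r\times r$ matrices is a spectral set up to this constant. No constant polynomial in $r$ is possible. We apply the inequality to symmetric tensors of order $d$ and tensor-train rank $r$. For every norm on $\C^n$, such a tensor is a combination of $d$th powers of vectors in the dual unit ball, and the sum of the moduli of the coefficients exceeds the maximum modulus of the associated form on the complex unit ball by a factor of at most $\exp(\mathcal{O}(\log^5(dr)))$. For a uniformly bounded family of symmetric tensors with order-independent cores, one integral decomposition serves all orders. As a consequence, the largest modulus of a Z-eigenvalue of a real symmetric tensor is given, up to the factor $\exp(\mathcal{O}(\log^5(dr)))$, by an explicit expression that can be evaluated from the cores in $\mathcal{O}(dnr^3)$ operations.
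\end{abstract}

\section{Introduction}
The problem studied here comes from the numerical analysis of tensors, and its solution belongs to operator theory and several complex variables.

The tensor-train (TT) format~\cite{Osel} makes it possible to store and contract tensors of very high order. Hakula, Ilmonen, and Kaarnioja~\cite{HIK} used it to compute extremal eigenvalues, in the sense of Lim~\cite{Lim} and Qi~\cite{Qi}, of symmetric tensors of order up to $1000$. Their main examples are meet tensors, whose TT cores do not depend on the order. These cores come from an explicit canonical decomposition, which also supplies the convexity needed for the power method. For join tensors, explicit decompositions were found by Kaarnioja~\cite{Kaar}.

The algorithms of~\cite{HIK} accept any symmetric tensor in the TT format, and it is natural to ask how much of the structure of meet tensors a small TT rank forces. A canonical decomposition says little about eigenvalues if its terms are huge and nearly cancel, as can happen even for rank two~\cite{dSL}. We therefore ask for a decomposition whose total size is comparable to the dominant eigenvalue. Without a rank assumption, the loss can be exponential in the smaller of the order and the dimension, already for the Euclidean norm; see~\cite{DFLW}. Moreover, different eigenvalue problems refer to different norms, and passing from one norm to another costs a factor exponential in the order. The bounds on symmetric rank in terms of border rank due to Dutta et al.~\cite{DGIJL} and Shpilka~\cite{Shp} concern the number of terms rather than their size.

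An order-independent core that generates symmetric tensors may be taken to consist of commuting matrices $T_1,\ldots,T_n$. The dual form of our question then asks for an inequality
\begin{equation}\label{vn}
\|p(T_1,\ldots,T_n)\|\leq K\max_{z\in\Omega}|p(z)|\quad\text{for all polynomials }p.
\end{equation}
For Hilbert space contractions and the unit polydisc $\Omega$, this holds with $K=1$ if $n=1$ by von Neumann~\cite{vN} and if $n=2$ by And\^o~\cite{Ando}. Varopoulos~\cite{Var} and Crabb and Davie~\cite{CD} showed that $K=1$ fails for larger $n$, and no constant works for all $n$ and all matrix sizes~\cite{Dixon,Var}. Hartz~\cite{Hartz} obtained bounds that depend on the number of variables and on the degree. Closest to the present work, Hartz, Richter, and Shalit~\cite{HRS} proved~\eqref{vn} for row contractions and the Euclidean ball, with a finite constant once the size of the matrices is fixed. For a single Hilbert space operator, Crouzeix~\cite{Cro} proved~\eqref{vn} with an absolute constant when $\Omega$ is the numerical range. For the polydisc and for the joint numerical range, we are not aware of any earlier bound that is subexponential in the matrix size and independent of $n$ and of the degree.

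In this work we prove~\eqref{vn} for commuting $r\times r$ matrices with
\begin{equation}\label{K}
K=K(r)=\exp\big(C\log^5(2r)\big),
\end{equation}
where $C$ is an absolute constant and $\Omega$ is any compact convex set containing the joint numerical range. The operator norm may be induced by any norm on $\C^r$. In particular, the result applies to contractions and the polydisc. In that case an example gives the lower bound $r^{\frac14\log_2\log_2r-1}$ for $r=4^k$. The optimal constant thus grows faster than every polynomial, but only quasi-polynomially.

For a symmetric tensor $A$ of order $d$ and TT rank $r$, and for any norm on $\C^n$, we deduce that
\[
A=\sum_kc_kv_k^{\otimes d},\qquad \|v_k\|_*\leq1,\qquad \sum_k|c_k|\leq K(dr)\max_{x\in\C^n,\ \|x\|=1}|Ax^d|.
\]
This leads to two-sided estimates, with the factor $K(dr)$, for the dominant H-eigenvalue of a nonnegative symmetric tensor and for the dominant Z-eigenvalue of any real symmetric tensor.

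The proof has three stages. First we show that the powers of one element of a commutative algebra are controlled by its values under almost multiplicative states, because $\mathcal{O}(\log^2r)$ random elements suffice to detect such states. Next we shrink a large neighborhood of the numerical range step by step, each time applying the first stage in a norm built from the previous estimate. Finally, a partition of unity removes the neighborhood. Several ingredients have older counterparts. Almost multiplicative functionals were studied by Johnson~\cite{John}. Controlling a commutative algebra by a few generic elements is the idea behind the Eakin--Sathaye theorem~\cite{ES}, and our majority argument resembles the self-correction of Blum, Luby, and Rubinfeld~\cite{BLR}. Splitting the spectrum and dividing by linear factors also play a role in~\cite{HRS}.

\subsection{Outline of the paper}
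Section~\ref{prelim} collects definitions and two classical integral formulae. The inequality for commuting matrices is stated and proved in Section~\ref{main}. Section~\ref{tensors} contains the applications to decompositions and eigenvalues, and the sharpness of the results is examined in Section~\ref{examples}. We close with some open questions.

\section{Notations and preliminaries}\label{pr}\label{prelim}
The letter $C$ denotes positive absolute constants, which may change from line to line. The constant in~\eqref{K} will be enlarged finitely many times. For $x,z\in\C^n$ we write $x\cdot z=\sum_jx_jz_j$.

\subsection{Symmetric tensors and tensor trains}
Let $A$ be a symmetric $n$-dimensional tensor of order $d$, and let $Ax^d=\sum A_{i_1,\ldots,i_d}x_{i_1}\cdots x_{i_d}$ and $Ax^{d-1}=d^{-1}\nabla(Ax^d)$. Given a norm on $\C^n$, put
\[
\lambda(A)=\max_{\|x\|=1}|Ax^d|\quad\text{and}\quad\|v\|_*=\max_{\|x\|=1}|v\cdot x|.
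\]
The $\ell_q$ norm of the array of entries of $A$ is denoted by $\|A\|_q$.

For real $A$, a real number $\lambda$ is a \emph{Z-eigenvalue} if $Ax^{d-1}=\lambda x$ for a real Euclidean unit vector $x$. It is an \emph{H-eigenvalue} if $(Ax^{d-1})_i=\lambda x_i^{d-1}$ for all $i$ and some real $x\neq0$. By Lagrange multipliers, the largest modulus of a Z-eigenvalue is the maximum of $|Ax^d|$ on the real unit sphere.

A TT decomposition is a representation $A_{i_1,\ldots,i_d}=G_1(i_1)\cdots G_d(i_d)$ by products of matrices. The \emph{TT rank} is the least possible bound on their numbers of rows and columns. It equals the largest rank of the $n^k\times n^{d-k}$ unfolding matrices $A_{[k]}$~\cite{Osel}. For symmetric $A$, the rank of $A_{[k]}$ is the dimension of the span of the $k$th order partial derivatives of $Ax^d$.

\subsection{Numerical ranges in commutative algebras}
Let $\B$ be a commutative unital complex algebra of dimension $r$, with a submultiplicative norm such that $\|1\|=1$. The case $r=1$ is trivial throughout, so we assume $r\geq2$.

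A \emph{state} is a functional $\phi\in\B^*$ with $\phi(1)=\|\phi\|=1$. The states form a compact convex set $S$. The \emph{numerical range} of $T\in\B^n$ is $W(T)=\{\phi(T):\phi\in S\}$, where $\phi(T)=(\phi(T_j))_{j=1}^n$. Lumer's formula~\cite[\S3]{BD} states that
\begin{equation}\label{lumer}
\max_{\phi\in S}\re\phi(b)=\sup_{s>0}s^{-1}\log\|\e^{sb}\|,\quad b\in\B.
\end{equation}
We call $h$ \emph{accretive} if $\re\phi(h)\geq0$ for all $\phi\in S$. In that case
\begin{equation}\label{res}
\|(1+h)^{-1}\|=\Big\|\int_0^\infty\e^{-s(1+h)}\,ds\Big\|\leq1.
\end{equation}

The algebra $\B$ is a direct product of local algebras, one for each character $\chi_i$, and the characters are states. If $\chi_i(b)=0$, then the $i$th component of $b^r$ vanishes. For $g$ holomorphic near the points $\chi_i(T)$, the element $g(T)$ is defined in each component by a terminating Taylor series.

Every finite-dimensional normed space has an \emph{Auerbach basis}, that is, a basis of unit vectors whose coordinate functionals have norm one. Fix such a basis $a=(a_1,\ldots,a_r)$ of $\B$. We identify $\psi\in\B^*$ with $\psi(a)\in\C^r$ and denote its Euclidean norm by $|\psi|$. Thus $S=W(a)$ lies in the unit polydisc. The algebra acts on its dual by $(b\psi)(y)=\psi(by)$, and
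\begin{equation}\label{euclid}
r^{-1/2}\|\psi\|\leq|\psi|\leq r^{1/2}\|\psi\|,\qquad|b\psi|\leq r\|b\|\,|\psi|.
\end{equation}
For any tuple $T$ and polynomial $p$ we have $p(T)=g(a)$, where $g(\psi)=p(\psi(T))$. This reduces questions about $T$ to questions about $a$.

We shall also use the division formula
\begin{equation}\label{div}
g(z)=g(w)+\sum_l(z_l-w_l)g_l(z),\qquad g_l(z)=\int_0^1(\partial_lg)(w+u(z-w))\,du.
\end{equation}

\subsection{Integral formulae}
The first formula is Waelbroeck's form of the holomorphic functional calculus.
\begin{theorem}[cf.~{\cite[Ch.~III, \S4]{Gam}}]\label{wael}
Let $b\in\B^q$, and let $u_1,\ldots,u_q\colon\C^q\to\B$ be smooth maps such that $1-\sum_j(c_j-b_j)u_j(c)$ has compact support $Y$. Then, for every polynomial $p$,
\[
p(b)=\frac{q!}{\pi^q}\int_Yp(c)\det\Big(\frac{\partial u_j}{\partial\bar c_i}\Big)_{i,j=1}^q\,dc,
\]
where $dc$ is the Lebesgue measure.
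\end{theorem}

The second is Leray's formula for convex domains.
\begin{theorem}[cf.~{\cite[Ch.~IV, \S3]{Range}}]\label{leray}
Let $\varrho$ be a smooth convex function on $\C^r$ such that $D=\{\varrho<c\}$ is nonempty and bounded. For $g$ holomorphic near $\overline D$ and $z\in D$,
\[
g(z)=\frac1{(2\pi\mathrm{i})^r}\int_{\partial D}g(\zeta)\,\frac{\partial\varrho\wedge(\bar\partial\partial\varrho)^{r-1}}{\big(\sum_j\partial_j\varrho(\zeta)(\zeta_j-z_j)\big)^r}.
\]
\end{theorem}

\section{A von Neumann inequality for commuting matrices}\label{main}
Our main result is the following.
\begin{theorem}\label{thm}
Let $\B$ be a commutative unital complex Banach algebra of dimension $r$. For every $n$, every $T\in\B^n$, and every polynomial $p$,
\[
\|p(T)\|\leq K(r)\max_{W(T)}|p|.
\]
\end{theorem}

For a compact convex set $\Omega\subset\C^n$, let $H_\Omega(x)=\max_{z\in\Omega}\re(x\cdot z)$.

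\begin{corollary}\label{matrices}
Let $T_1,\ldots,T_n$ be commuting operators on a complex normed space of dimension $r$. If
\begin{equation}\label{growth}
\|\e^{x\cdot T}\|\leq\e^{H_\Omega(x)}\quad\text{for all }x\in\C^n,
\end{equation}
then $\|p(T)\|\leq K(r)\max_\Omega|p|$ for all polynomials $p$. This applies in particular if
\begin{itemize}
\item[(i)] $\|T_j\|\leq1$ for all $j$ and $\Omega$ is the closed unit polydisc;
\item[(ii)] the norm is Euclidean and $\Omega$ is the convex hull of $\{(\langle T_jv,v\rangle)_{j=1}^n:\|v\|=1\}$.
\end{itemize}
\end{corollary}
\begin{proof}
The operators generate an algebra of dimension at most $r^2$. By~\eqref{lumer} and~\eqref{growth}, we have $W(T)\subset\Omega$. In case (i), condition~\eqref{growth} follows from $\|x\cdot T\|\leq\sum_j|x_j|$. In case (ii), it follows by differentiating $\|\e^{sx\cdot T}v\|^2$ with respect to $s$.
\end{proof}

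The proof of Theorem~\ref{thm} requires several auxiliary results and is completed at the end of Subsection~\ref{boundary}.

\subsection{Almost multiplicative states}
A state $\phi$ is called \emph{$\varepsilon$-multiplicative} if $|\phi(xy)-\phi(x)\phi(y)|\leq\varepsilon\|x\|\|y\|$ for all $x,y\in\B$. Let $\rho_\varepsilon(b)$ be the maximum of $|\phi(b)|$ over these states.

\begin{proposition}\label{powers}
If $0<\varepsilon\leq1/r$ and $\|b\|\leq1$, then
\[
\|b^N\|\leq\varepsilon^{-C\log^3r}\,(\rho_\varepsilon(b)+\varepsilon)^N\quad\text{for all }N\geq1.
\]
\end{proposition}

We first establish two lemmas. For elements $b_1,\ldots,b_q$ of the unit ball and $0<\delta\leq1$, let $\Sigma_\delta$ be the set of all $c\in\C^q$ for which some nonzero $\psi\in\B^*$ satisfies
\[
\|(b_j-c_j)\psi\|\leq\delta\|\psi\|,\quad j=1,\ldots,q.
\]
This set is compact and nonempty, and its points satisfy $|c_j|\leq2$.

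\begin{lemma}\label{few}
We have $\|b_1^N\|\leq(Cq/\delta)^{2q}\big(\delta+\max_{c\in\Sigma_\delta}|c_1|\big)^N$.
\end{lemma}
\begin{proof}
Let $c'\notin\Sigma_\delta$. The adjoint of the map $(v_j)\mapsto\sum_j(c_j'-b_j)v_j$ is bounded below by $\delta$ when $\B^q$ carries the norm $\sum_j\|v_j\|$. Hence we can choose $v_j(c')\in\B$, measurably in $c'$, with
\[
\sum_j(c_j'-b_j)v_j(c')=1\quad\text{and}\quad\sum_j\|v_j(c')\|\leq1/\delta.
\]
Let $\theta$ be a product of $q$ smooth probability densities supported in the disc of radius $\delta/2$, chosen so that the first derivatives of $\theta$ have $L^1$ norm at most $C/\delta$. Set
\[
u_j(c)=\int_{c'\notin\Sigma_\delta}\theta(c-c')\,v_j(c')\Big(1+\sum_i(c_i-c_i')v_i(c')\Big)^{-1}dc'.
\]
On the support of $\theta(c-c')$, the inverse is holomorphic in $c$ and has norm at most $2$. Therefore $\|\partial u_j/\partial\bar c_i\|\leq C/\delta^2$. Moreover,
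\[
1-\sum_j(c_j-b_j)u_j(c)=\int_{\Sigma_\delta}\theta(c-c')\,dc'.
\]
On the support of this function, $|c_j|\leq3$ for all $j$, and $|c_1|\leq\delta+\max_{\Sigma_\delta}|c_1'|$. Apply Theorem~\ref{wael} to $p(c)=c_1^N$ and bound the determinant by $q!\,(C/\delta^2)^q$.
\end{proof}

If $b_1,\ldots,b_q$ had to span $\B$, this estimate would be exponential in $r$. The next lemma shows that far fewer elements are enough.

\begin{lemma}\label{test}
Let $0<\varepsilon\leq1/r$ and $\|b_1\|\leq1$. There are $q\leq C\log^2r$, a number $\delta$ with $\varepsilon^{C\log r}\leq\delta\leq\varepsilon/4$, and elements $b_2,\ldots,b_q$ of the unit ball with the following property. For every $c\in\Sigma_\delta$ there is an $\varepsilon$-multiplicative state $\phi$ with $|\phi(b_1)-c_1|\leq\varepsilon/2$.
\end{lemma}
\begin{proof}
Let $J=\lceil\varepsilon^{-C_1}\rceil$. Since $\varepsilon\leq1/r\leq1/2$, a large absolute constant $C_1$ makes $J$ exceed any prescribed multiple of $r^5/\varepsilon$. Put
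\[
\eta=J^{-2},\qquad s=\Big\lceil\frac{\log r}{\log(6/5)}\Big\rceil,\qquad q=30s^2+1,\qquad\delta=\Big(\frac\eta{4r}\Big)^{s+1}.
\]
We use the Euclidean norm on $\B^*$. For a subspace $E\subset\B^*$ and $y\in\B$, let $E[y]\subset E$ be the span of those right singular vectors of the map $E\to\B^*$, $\psi\mapsto y\psi$, whose singular values are at most $\eta$. Then
\begin{equation}\label{svd}
|y\psi|\leq\eta|\psi|\ \text{ for }\psi\in E[y],\qquad\dist(\psi,E[y])\leq|y\psi|/\eta\ \text{ for }\psi\in E.
\end{equation}
We say that $y$ is \emph{flat on $E$} with value $\gamma\in\C$ if $\dim E[y-\gamma]>\frac56\dim E$. A nonzero subspace $E$ is \emph{good} if a uniformly random element of the unit ball of $\B$ is flat on $E$, with some value, with probability greater than $3/J$.

\emph{Step 1.} We show that a good subspace $E$ yields an $\varepsilon$-multiplicative state $\phi$ such that $|\phi(y)-\gamma|\leq\varepsilon/4$ whenever $\|y\|\leq1$ and $y$ is flat on $E$ with value $\gamma$.

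Let $Y$ be the set of flat elements of the unit ball, and let $\|x\|=1$. The $J$ translates $Y+jx/(2rJ)$, $0\leq j<J$, lie in the ball of radius $1+1/(2r)$, whose volume is less than three times that of the unit ball. Two of them therefore intersect. Thus $y-y'=ux$ with $|u|\geq1/(2rJ)$, where $y$ and $y'$ are flat with values $\gamma$ and $\gamma'$. Put $\nu(x)=(\gamma-\gamma')/u$ and $E_x=E[y-\gamma]\cap E[y'-\gamma']$. By scaling, we obtain for every $x\in\B$ a number $\nu(x)$ and a subspace $E_x\subset E$ with $\dim E_x>\frac23\dim E$ such that
\[
|(x-\nu(x))\psi|\leq\eta'\|x\|\,|\psi|\ \text{ for }\psi\in E_x,\qquad\eta'=4r/J.
\]
In particular, $|\nu(x)|\leq(r+1)\|x\|$ and $|\nu(1)-1|\leq\eta'$.

Any three of the subspaces $E_x$ have a nonzero vector in common. Testing on such a vector gives
\[
|\nu(x+\alpha y)-\nu(x)-\alpha\nu(y)|\leq4r\eta'\quad\text{if }\|x\|,\|y\|\leq r\text{ and }|\alpha|\leq1.
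\]
In the same way, the identity $xy-\nu(x)\nu(y)=x(y-\nu(y))+\nu(y)(x-\nu(x))$ gives
\[
|\nu(xy)-\nu(x)\nu(y)|\leq(2r+2)\eta'\quad\text{if }\|x\|,\|y\|\leq1.
\]
Let $\xi$ be the linear functional with $\xi(a_i)=\nu(a_i)$. Adding one coordinate at a time, we find $|\xi(x)-\nu(x)|\leq4r^2\eta'$ on the unit ball. Consequently, $\|\xi\|\geq1/2$ and $|\xi(xy)-\xi(x)\xi(y)|\leq Cr^3\eta'$ on the unit ball.

Choose $v$ with $\|v\|=1$ and $\xi(v)=\|\xi\|$. Then $\phi(x)=\xi(xv)/\xi(v)$ is a state and $\|\phi-\xi\|\leq Cr^3\eta'$. By the choice of $J$, it is $\varepsilon$-multiplicative. Finally, if $\|y\|\leq1$ and $y$ is flat with value $\gamma$, then $E[y-\gamma]\cap E_y\neq0$, and so $|\nu(y)-\gamma|\leq\eta+\eta'$. This completes the step.

\emph{Step 2.} Choose $b_2,\ldots,b_q$ independently and uniformly in the unit ball. Let $\Gamma$ be a $\delta$-net of the disc of radius $2$ with at most $25/\delta^2$ points. To each word $((j_1,\gamma_1),\ldots,(j_k,\gamma_k))$ with $k\leq s$, $1\leq j_i\leq q$, and $\gamma_i\in\Gamma$, assign the subspace
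\[
\B^*[b_{j_1}-\gamma_1]\cdots[b_{j_k}-\gamma_k].
\]
At least $29s^2$ of the random elements are independent of this subspace. Hence the probability that it is nonzero and not good, while all $b_j$ are flat on it, is at most $(3/J)^{29s^2}\leq J^{-14s^2}$. Since $\delta\geq J^{-3(s+1)}$ and $26q\leq J$, the number of words is at most $(26q/\delta^2)^s\leq J^{13s^2}$. We may therefore fix $b_2,\ldots,b_q$ so that every nonzero subspace assigned to a word is good whenever all $b_j$ are flat on it.

\emph{Step 3.} Let $c\in\Sigma_\delta$ and choose $\gamma_j\in\Gamma$ with $|\gamma_j-c_j|\leq\delta$. By~\eqref{euclid}, there is $\psi$ with $|\psi|=1$ and $|(b_j-\gamma_j)\psi|\leq2r\delta$ for all $j$. Start with $E_0=\B^*$. As long as some $j$ satisfies $\dim E_k[b_j-\gamma_j]\leq\frac56\dim E_k$, put $E_{k+1}=E_k[b_j-\gamma_j]$.

Let $\Delta_k=\dist(\psi,E_k)$. Applying~\eqref{svd} to the orthogonal projection of $\psi$ onto $E_k$ gives
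\[
\Delta_{k+1}\leq\Delta_k+(2r\delta+3r\Delta_k)/\eta.
\]
Thus $\Delta_k+\delta\leq(4r/\eta)^k\delta$. For $k\leq s+1$ it follows that $\Delta_k<1$, so $E_k\neq0$. On the other hand, $r(5/6)^{s+1}<1$. The process therefore stops after at most $s$ steps, at a nonzero subspace on which each $b_j$ is flat with value $\gamma_j$. This subspace is good by Step~2, and Step~1 provides the required state.
\end{proof}

\begin{proof}(Proof of Proposition~\ref{powers})
Apply Lemma~\ref{few} to $b_1=b$ and the elements given by Lemma~\ref{test}. We have $\delta+\max_{\Sigma_\delta}|c_1|\leq\rho_\varepsilon(b)+\varepsilon$ and $(Cq/\delta)^{2q}\leq\varepsilon^{-C\log^3r}$.
\end{proof}

\subsection{Neighborhoods of the numerical range}
Let $\dist(z)$ be the Euclidean distance from $z\in\C^r$ to $S$. This is a convex function. For $\kappa\geq0$, let $\F_\kappa$ be the set of entire functions with $|g(z)|\leq\e^{\kappa\dist(z)}$, and define
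\[
M(t)=\sup\{\e^{-t\kappa}\|g(a)\|:\kappa\geq0,\ g\in\F_\kappa\},\quad t>0.
\]
The following lemma replaces an arbitrary function by a power. It is the step that makes Proposition~\ref{powers} applicable.

\begin{lemma}\label{factor}
Let $\kappa>0$ and $g\in\F_{N\kappa}$. For any norm $\|\cdot\|'$ on $\B$,
\[
\|g(a)\|'\leq(\e r)^N\sup_{h\in\F_\kappa}\|h(a)^N\|'.
\]
\end{lemma}
\begin{proof}
The set $U=\{h(a):h\in\F_\kappa\}$ is absolutely convex, spans $\B$, and is compact by Montel's theorem. Take an Auerbach basis $y_1,\ldots,y_r$ for the norm with unit ball $U$. For entire $h$ we can write $h(a)=\sum_i\Lambda_i(h)y_i$. Here each $\Lambda_i$ is a finite combination of derivatives at points, and $|\Lambda_i|\leq1$ on $\F_\kappa$.

By convexity, the function $G(z^1,\ldots,z^N)=g((z^1+\cdots+z^N)/N)$ satisfies $|G|\leq\prod_k\e^{\kappa\dist(z^k)}$. Hence
\[
g(a)=G(a,\ldots,a)=\sum_{i_1,\ldots,i_N}(\Lambda_{i_1}\otimes\cdots\otimes\Lambda_{i_N})(G)\,y_{i_1}\cdots y_{i_N}.
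\]
Applying the functionals one variable at a time shows that all $r^N$ coefficients have modulus at most $1$. By the polarization identity, $\|y_{i_1}\cdots y_{i_N}\|'\leq(N^N/N!)\sup_{y\in U}\|y^N\|'$, and $N^N/N!\leq\e^N$.
\end{proof}

\begin{proposition}\label{type}
For $0<t\leq1/r$, we have $M(t)\leq\exp(C\log^3r\,\log^2(1/t))$.
\end{proposition}
\begin{proof}
On the polydisc of radius $2r$ we have $\dist(z)\leq3r^2$. Cauchy's estimates give $M(3r^2)\leq(1-1/(2r))^{-r}\leq2$. We shall prove that, for every $t>0$ with $M(t)<\infty$,
\begin{equation}\label{halve}
M(t/2)\leq\varepsilon^{-C\log^3r}M(t),\quad\text{where }\varepsilon=(9r)^{-6}\min\{t,1\}.
\end{equation}
Since $M$ is nonincreasing, the proposition then follows after $\mathcal{O}(\log(r/t))$ halvings.

Consider the closed absolutely convex hull of the elements
\[
\e^{-t\kappa}h(a)y,\qquad\kappa\geq0,\quad h\in\F_\kappa,\quad\|y\|\leq1.
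\]
It is closed under multiplication, because $\F_\kappa\F_{\kappa'}\subset\F_{\kappa+\kappa'}$. It is therefore the unit ball of a submultiplicative norm $\|\cdot\|_t$, and
\[
\|y\|_t\leq\|y\|\leq M(t)\|y\|_t,\qquad\|1\|_t=1.
\]
In particular, every state for the new norm belongs to $S$.

Put $\Lambda=2\log(9r)$. Suppose that $\Lambda\leq t\kappa\leq2\Lambda$, let $h\in\F_\kappa$, and set $b=\e^{-t\kappa}h(a)$, so that $\|b\|_t\leq1$. Let $\phi$ be an $\varepsilon$-multiplicative state of $(\B,\|\cdot\|_t)$, and apply~\eqref{div} to $h$ at the point $w=\phi(a)\in S$. Cauchy's estimate on a disc of radius $1/\kappa$ gives $\partial_lh\in\e\kappa\F_\kappa$. Since $\dist$ is convex and vanishes at $w$, we also have $h_l\in\e\kappa\F_\kappa$. Hence
\[
|\phi(h(a))-h(w)|\leq\sum_l|\phi(a_lh_l(a))-\phi(a_l)\phi(h_l(a))|\leq\e r\kappa\varepsilon\,\e^{t\kappa}\leq1.
\]
The last inequality uses $\e r\kappa\leq(9r)^2/t$ and $\e^{t\kappa}\leq(9r)^4$. As $|h(w)|\leq1$, we obtain $|\phi(b)|\leq2\e^{-t\kappa}$. Also $\varepsilon\leq\e^{-t\kappa}$. Proposition~\ref{powers}, applied in the new norm, now yields
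\[
\|h(a)^N\|_t\leq\varepsilon^{-C\log^3r}\,3^N\quad\text{for all }N\geq1.
\]

Every $\kappa'\geq\Lambda/t$ can be written as $N\kappa$ with $\Lambda\leq t\kappa\leq2\Lambda$. For $g\in\F_{\kappa'}$, Lemma~\ref{factor} gives
\[
\|g(a)\|\leq M(t)\,\varepsilon^{-C\log^3r}(3\e r)^N\leq M(t)\,\varepsilon^{-C\log^3r}\e^{t\kappa'/2}.
\]
If $\kappa'<\Lambda/t$, then $\|g(a)\|\leq M(t)\e^{t\kappa'}\leq9rM(t)\e^{t\kappa'/2}$. This proves~\eqref{halve}.
\end{proof}

We next remove the growth condition at infinity. Let $S_t$ be the set of functionals within distance $t$ of $S$ in the dual norm.

\begin{proposition}\label{nbhd}
For $0<t\leq1/r$, every tuple $T$ in $\B$, and every polynomial $p$,
\[
\|p(T)\|\leq\exp(C\log^3r\,\log^2(1/t))\max_{\psi\in S_t}|p(\psi(T))|.
\]
\end{proposition}
\begin{proof}
By~\eqref{euclid}, after replacing $t$ by $t/r$, it suffices to bound $\|g(a)\|$ for a polynomial $g$ with $|g|\leq1$ on $\{\dist\leq t\}$. Mollifying $\dist$ gives a smooth convex function $\varrho$ with $|\varrho-\dist|\leq t/8$, with $|\nabla\varrho|\leq1$, and with second derivatives bounded by $Cr/t$. Let $D=\{\varrho<7t/8\}$. For $\zeta\in\partial D$, put $\ell_\zeta(z)=2\sum_j\partial_j\varrho(\zeta)(\zeta_j-z_j)$. By convexity,
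\begin{equation}\label{support}
\re\ell_\zeta(z)\geq\varrho(\zeta)-\varrho(z)\geq3t/4-\dist(z),\quad z\in\C^r.
\end{equation}
For $\dist(z)<3t/4$, Theorem~\ref{leray} can therefore be written as
\[
g(z)=\int_0^\infty\int_{\partial D}s^{r-1}\e^{-s\ell_\zeta(z)}\,d\mu(\zeta)\,ds.
\]
The complex measure $\mu$ has total variation $\|\mu\|\leq t^{-Cr}$. Indeed, its density is at most $(Cr/t)^{Cr}$, and the convex surface $\partial D$ has area at most that of the sphere of radius $2\sqrt r$.

Split the outer integral at $s=\kappa$ and write $g=g_1+g_2$ accordingly. We take $\kappa=t^{-C_2}$, with the absolute constant $C_2\geq1$ so large that
\[
\|\mu\|\int_\kappa^\infty s^{r-1}\e^{-st/4}\,ds\leq1\quad\text{and}\quad\|\mu\|\kappa^r\e^{-\kappa t/2}\leq1.
\]
By~\eqref{support} and~\eqref{lumer}, $\|\e^{-s\ell_\zeta(a)}\|\leq\e^{-3st/4}$, so $\|g_2(a)\|\leq1$. The function $g_1$ is entire. Where $\dist\leq t/2$, we have $|g_2|\leq1$ and hence $|g_1|\leq2$. Elsewhere, \eqref{support} gives $|g_1|\leq\|\mu\|\kappa^r\e^{\kappa(\dist-t/2)}\leq\e^{\kappa\dist}$. Thus $g_1\in2\F_\kappa$ and $\|g_1(a)\|\leq2\e M(1/\kappa)$. Proposition~\ref{type} completes the proof.
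\end{proof}

\subsection{Passage to the boundary}\label{boundary}
The constant in Proposition~\ref{nbhd} has the form~\eqref{K} whenever $t\geq r^{-C}$. To reach $t=0$, we split the spectrum into overlapping groups of nearby characters.

Put $\sigma=r^{-4}$ and $L=\sigma^{-2}$. Two characters $\chi_i,\chi_j$ are called \emph{far} from each other if some $y$ with $\|y\|\leq1+4\sigma$ satisfies $\{\chi_i(y),\chi_j(y)\}=\{0,1\}$. Otherwise they are \emph{near}.

\begin{lemma}\label{near}
Let $\chi_j$ be near $\chi_i$, and let $h$ be accretive with $\chi_i(h)=1$. Then $|\chi_j(h)|\leq L$ and $\re\chi_j(h)\geq1/L$.
\end{lemma}
\begin{proof}
Suppose that two characters satisfy $|\chi'(k)|>L|\chi(k)|$ for an accretive element $k$. After multiplying $k$ by a positive number, we have $|\chi(k)|\leq\sigma$ and $|\chi'(k)|\geq1/\sigma$. By~\eqref{res}, the element $u=(1+k)^{-1}$ has norm at most $1$. Also $|\chi(u)-1|\leq\sigma$ and $|\chi'(u)|\leq\sigma$. Hence $(u-\chi'(u))/(\chi(u)-\chi'(u))$ has norm at most $(1+\sigma)/(1-2\sigma)\leq1+4\sigma$, and the two characters are far.

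Taking $k=h$ gives the first assertion. Taking $k=h-\mathrm{i}\operatorname{Im}\chi_j(h)$ gives $1\leq|\chi_i(k)|\leq L|\chi_j(k)|=L\re\chi_j(h)$.
\end{proof}

\begin{lemma}\label{unity}
There are elements $E_i\in\B$, one for each character, such that $\sum_iE_i=1$, $\|E_i\|\leq K(r)$, and the $j$th component of $E_i$ vanishes whenever $\chi_j$ is far from $\chi_i$.
\end{lemma}
\begin{proof}
Let $[y]$ be the infimum of $\max_{S_\sigma}|g|$ over polynomials $g$ with $g(a)=y$. This seminorm is submultiplicative. The linear function $g(\psi)=\psi(y)$ and Proposition~\ref{nbhd} show that
\[
[y]\leq(1+\sigma)\|y\|\quad\text{and}\quad\|y\|\leq K(r)[y].
\]
For $R>1$, the map $\Phi_R(w)=(1-w)/(1-w/R^2)$ is holomorphic near the disc $|w|\leq R$, maps this disc onto itself, and interchanges $0$ and $1$. Composing with its Taylor polynomials and passing to the limit, we see that $[y]\leq R$ implies $[\Phi_R(y)]\leq R$.

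Take $R=\e^{5\sigma}$. If $\chi_j$ is far from $\chi_i$, then, applying $\Phi_R$ if necessary, we find $y_{ij}$ with $[y_{ij}]\leq R$, $\chi_i(y_{ij})=1$, and $\chi_j(y_{ij})=0$. Put
\[
F_i=\prod_{\chi_j\text{ far from }\chi_i}y_{ij}^{\,r},\qquad G_i=\big(\Phi_{R^{r^2}}(F_i)\big)^r.
\]
Then $[G_i]\leq R^{r^3}$. The $i$th component of $G_i$ is $0$, and its components at characters far from $\chi_i$ are $1$. In particular $\prod_iG_i=0$, so the elements $E_i=G_1\cdots G_{i-1}(1-G_i)$ sum to $1$. They vanish in the required components, and $[E_i]\leq2R^{r^4}=2\e^5$.
\end{proof}

\begin{proof}(Proof of Theorem~\ref{thm})
We may assume $T=a$. Let $\Omega\subset\C^r$ be a compact convex neighborhood of $W(T)$, and let $|p|\leq1$ on $\Omega$. It suffices to bound $\|p(T)\|$ independently of $\Omega$.

Fix $i$. Let $\B'$ be the quotient of $\B$ by the components at characters far from $\chi_i$, with quotient norm $\|\cdot\|'$. Its states are states of $\B$, and its characters are those near $\chi_i$. Since $\|p(T)E_i\|\leq\|p(T)\|'\|E_i\|$, Lemma~\ref{unity} reduces the theorem to proving $\|p(T)\|'\leq K(r)$. After a translation we may assume $\chi_i(T)=0$.

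\emph{Step 1: a norm adapted to $\Omega$.} Let $\Omega^\circ=\{x:H_\Omega(x)\leq1\}$ and $\|z\|_\Omega=\max_{x\in\Omega^\circ}|x\cdot z|$. The unit ball of this norm is contained in $\Omega$. For $x\in\Omega^\circ$, the element $h=1-x\cdot T$ is accretive and $\chi_i(h)=1$. By Lemma~\ref{near}, every character $\chi$ of $\B'$ satisfies
\begin{equation}\label{inside}
\chi(T)\in(1-1/L)\Omega\quad\text{and}\quad\|\chi(T)\|_\Omega\leq2L.
\end{equation}
Let $\alpha_k$ be the eigenvalues of multiplication by $h$ on $\B'$, so that $|\alpha_k|\leq L$. The function $Q(w)=(1+wh)^{-1}\prod_k(1+w\alpha_k)$ is a $\B'$-valued polynomial of degree less than $r$. By~\eqref{res}, its norm is at most $\e$ on $[0,1/(rL)]$. Markov's inequality gives $\|\sum_k\alpha_k-h\|'=\|Q'(0)\|'\leq2\e r^3L$. Hence $\|x\cdot T\|'\leq L_1:=8r^3L$ for all $x\in\Omega^\circ$, that is,
\begin{equation}\label{bounded}
\|\psi(T)\|_\Omega\leq L_1\|\psi\|\quad\text{for all }\psi\in(\B')^*.
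\end{equation}

\emph{Step 2: a good bound for dilations.} Let $0<\tau<1$ and $0\leq s\leq1-\tau$. If $\psi$ is within distance $\tau/L_1$ of a state of $\B'$, then~\eqref{bounded} gives $\psi(sT)\in s\Omega+\tau\Omega\subset\Omega$. By Proposition~\ref{nbhd} for $\B'$,
\begin{equation}\label{dilate}
\|p(sT)\|'\leq K_\tau:=\exp\big(C\log^3r\,\log^2(r/\tau)\big).
\end{equation}

\emph{Step 3: a crude bound near $s=1$.} Let $s\in\C$ with $|s-1|\leq\theta:=1/(4L^2)$. By~\eqref{inside}, the points $s\chi(T)$ lie in the convex set $\Omega'=(1-1/(2L))\Omega$. Use coordinates given by an Auerbach basis for $\|\cdot\|_\Omega$. Then $\|T_l\|'\leq L_1$ by~\eqref{bounded}. The polydisc of radius $1/(2Lr)$ about any point of $\Omega'$ lies in $\Omega$, so the $k$th order partial derivatives of $p$ are bounded by $k!\,(2Lr)^k$ on $\Omega'$.

List the characters of $\B'$, each as often as the dimension of its component. The list has length at most $r$, and the product of the corresponding kernels is zero. Apply~\eqref{div} to $p$ at the point $s\chi(T)$ of the first character, then to each $p_l$ at the point of the second character, and so on. The last remainder vanishes at $sT$. The $k$th stage contributes $r^k$ products of $k$ factors $s(T_l-\chi(T_l))$. By the convexity of $\Omega'$, their coefficients are bounded by $k!\,(2Lr)^k$. Therefore
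\[
\|p(sT)\|'\leq\sum_{k<r}k!\,(8LL_1r^2)^k\leq2^m
\]
for a positive integer $m\leq Cr^2$.

\emph{Step 4: extrapolation.} Let $P$ be the Taylor polynomial of degree $m$ of $s\mapsto p(sT)$ at $s=1$. By Step~3 and Cauchy's estimates, $\|P(s)-p(sT)\|'\leq1$ for $|s-1|\leq\theta/2$. Take $\tau=\theta/(4m^2)$. By~\eqref{dilate}, $\|P\|'\leq K_\tau+1$ on the interval $[1-\theta/2,1-\tau]$. When this interval is mapped affinely onto $[-1,1]$, the point $1$ goes to a point of $[1,1+2/m^2]$. There the Chebyshev polynomial of degree $m$ is at most $\e^2$. Chebyshev's inequality gives
\[
\|p(T)\|'=\|P(1)\|'\leq\e^2(K_\tau+1).
\]
Since $\tau\geq r^{-C}$, this bound has the form~\eqref{K}.
\end{proof}

\section{Symmetric tensors in the TT format}\label{tensors}
\subsection{Bounded canonical decompositions}
The bounds below are independent of the dimension $n$ and of the norm.

\begin{theorem}\label{decomp}
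Let $\C^n$ carry an arbitrary norm.
\begin{itemize}
\item[(i)] Every symmetric tensor $A$ of order $d$ and TT rank at most $r$ has a finite decomposition
\[
A=\sum_kc_kv_k^{\otimes d},\qquad v_k\in\C^n,\quad\|v_k\|_*\leq1,\quad\sum_k|c_k|\leq K(dr)\lambda(A).
\]
\item[(ii)] Let $G(1),\ldots,G(n)$ be $r\times r$ matrices and $u,w\in\C^r$. Suppose that the tensors $A^{(d)}_{i_1,\ldots,i_d}=u^\top G(i_1)\cdots G(i_d)w$ are symmetric and satisfy $\lambda(A^{(d)})\leq1$ for all $d\geq0$. Then there is a complex measure $\mu$ on the dual unit ball, of total variation at most $K(r)$, such that
\[
A^{(d)}=\int v^{\otimes d}\,d\mu(v)\quad\text{for all }d\geq0.
\]
\end{itemize}
\end{theorem}

Both parts follow from a statement about entire functions.
\begin{lemma}\label{laplace}
Let $F$ be entire with $|F(x)|\leq\e^{\|x\|}$. Suppose that $F$ and its partial derivatives of all orders span a space $V$ of dimension at most $r$. Then $F(x)=\int\e^{v\cdot x}d\mu(v)$ for a measure $\mu$ on the dual unit ball with $\|\mu\|\leq K(r)$.
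\end{lemma}
\begin{proof}
Give $V$ the norm $\sup_x|f(x)|\e^{-\|x\|}$, which is finite by Cauchy's estimates. The operators $T_j=\partial_j$ commute on $V$, and $\e^{x\cdot T}$ is translation by $x$, of norm at most $\e^{\|x\|}$. Thus~\eqref{growth} holds with $\Omega$ the dual unit ball. Corollary~\ref{matrices} gives $|(p(\partial)F)(0)|\leq K(r)\max_\Omega|p|$. By the Hahn--Banach and Riesz theorems, there is a measure $\mu$ on $\Omega$ with $\|\mu\|\leq K(r)$ and $(p(\partial)F)(0)=\int p\,d\mu$. Comparing Taylor coefficients proves the claim.
\end{proof}

\begin{proof}(Proof of Theorem~\ref{decomp})
For (i), normalize $\lambda(A)=1$ and take $F(x)=Ax^d/d!$. Its derivatives span a space of dimension at most $(d+1)r$. Lemma~\ref{laplace} gives $A=\int v^{\otimes d}d\mu$, and Carath\'eodory's theorem replaces the integral by a finite sum without increasing the total variation.

For (ii), let $G(x)=\sum_ix_iG(i)$ and $F(x)=u^\top\e^{G(x)}w=\sum_dA^{(d)}x^d/d!$. By the symmetry of the tensors,
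\[
\partial_{i_1}\cdots\partial_{i_k}F(x)=u^\top G(i_1)\cdots G(i_k)\,\e^{G(x)}w.
\]
All derivatives thus lie in the span of the $r$ entries of $\e^{G(x)}w$, and Lemma~\ref{laplace} applies.
\end{proof}

\emph{Remark.} Every decomposition into powers of vectors in the dual unit ball has $\sum_k|c_k|\geq\lambda(A)$. Part (i) therefore says that the symmetric injective and projective tensor norms agree up to the factor $K(dr)$. For the meet tensors of~\cite{HIK}, the matrices $G(i)$ are diagonal and an order-independent decomposition is obtained by M\"obius inversion. Part (ii) gives such a decomposition, in integral form, without diagonalizability or any lattice structure.

\subsection{Dominant eigenvalues}
We begin with the $\ell_p$ norms.
\begin{corollary}\label{lp}
Let $A$ be symmetric of order $d\geq2$ and TT rank at most $r$, and let $1\leq p\leq\infty$ and $1/p+1/q=1$. Then
\[
\frac{\|A\|_q}{K(dr)}\leq\max_{x\in\C^n,\ \|x\|_p=1}|Ax^d|\leq\|A\|_q.
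\]
If $A$ has nonnegative entries, the maximum is the dominant H-eigenvalue for $p=d$ and the dominant Z-eigenvalue for $p=2$.
\end{corollary}
\begin{proof}
The upper bound is H\"older's inequality. The lower bound follows from Theorem~\ref{decomp}(i), since $\|v^{\otimes d}\|_q=\|v\|_q^d$. For nonnegative $A$, the maximum is attained at a nonnegative vector, which is an eigenvector by Lagrange multipliers. Taking moduli in the eigenvalue equation shows that no eigenvalue has larger modulus.
\end{proof}

For tensors with entries of both signs, the real and complex maxima may differ exponentially. The real problem is NP-hard already for $d=3$~\cite{HL}. Because Theorem~\ref{decomp} allows any norm, it nevertheless applies to real Z-eigenvalues. Let $\tr^jA$ be the tensor of order $d-2j$ obtained by contracting $j$ pairs of indices, and define $\beta(A)\geq0$ by
\[
\beta(A)^2=2^{-d}\sum_{j=0}^{\lfloor d/2\rfloor}\frac{d!}{(d-2j)!\,(j!)^2\,4^j}\,\|\tr^jA\|_2^2.
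\]

\begin{theorem}\label{zeig}
Let $A$ be a real symmetric tensor of order $d\geq2$ and TT rank at most $r$, and let $\lambda$ be the largest modulus of its Z-eigenvalues. Then
\[
\beta(A)/K(dr)\leq\lambda\leq K(dr)\,\beta(A).
\]
Given real TT cores of size at most $r$, the number $\beta(A)^2$ can be computed in $\mathcal{O}(dnr^3)$ arithmetic operations.
\end{theorem}
\begin{proof}
Let $g$ be a standard Gaussian vector in $\R^n$. We have $\E A(x+g)^d=\sum_kB_kx^k$, where $k=d-2j$ and $B_k=\frac{d!}{k!\,j!\,2^j}\tr^jA$. The Hermite expansion of $Ax^d$ and Parseval's identity read
\begin{equation}\label{hermite}
Ax^d=\sum_k\E B_k(x+\mathrm{i}g)^k,\qquad\E(Ag^d)^2=\sum_kk!\,\|B_k\|_2^2=2^dd!\,\beta(A)^2.
\end{equation}

For the lower bound, give $\C^n$ the norm whose unit ball is the complex absolutely convex hull of the real unit sphere. By Banach's theorem~\cite{Ban}, the multilinear form of $A$ is bounded by $\lambda$ on $d$-tuples of real unit vectors. Hence $\lambda(A)=\lambda$ for this norm. If $\|v\|_*\leq1$, the real-linear map $x\mapsto v\cdot x$ on $\R^n$ has norm at most $1$ and rank at most $2$. It follows that $\E|v\cdot g|^{2d}\leq2^dd!$, the $d$th moment of a chi-squared variable with two degrees of freedom. Theorem~\ref{decomp}(i), Minkowski's inequality, and~\eqref{hermite} give $\beta(A)\leq K(dr)\lambda$.

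For the upper bound, use the Euclidean norm on $\C^n$. Each $B_k$ is symmetric of TT rank at most $r$. By Theorem~\ref{decomp}(i), it is a combination of tensors $v^{\otimes k}$ with $\|v\|_2\leq1$, and the moduli of the coefficients sum to at most
\[
K(dr)\|B_k\|_2\leq K(dr)\beta(A)\sqrt{2^dd!/k!}.
\]
Let $x\in\R^n$. The number $\E(v\cdot(x+\mathrm{i}g))^k/k!$ is the coefficient of $s^k$ in $\exp(sv\cdot x-s^2v\cdot v/2)$. For $|s|^2=k\geq1$, write $sv=y+\mathrm{i}y'$ with real $y,y'$. The real part of the exponent is
\[
y\cdot x-\tfrac12\|y\|_2^2+\tfrac12\|y'\|_2^2\leq y\cdot x-\|y\|_2^2+\tfrac k2\leq\tfrac14\|x\|_2^2+\tfrac k2.
\]
Cauchy's estimate and Stirling's formula give
\[
|\E(v\cdot(x+\mathrm{i}g))^k|\leq Cd^{1/4}\sqrt{k!}\,\e^{\|x\|_2^2/4},\quad0\leq k\leq d.
\]
Insert this into~\eqref{hermite} and maximize over $\|x\|_2^2=2d$. We obtain
\[
(2d)^{d/2}\lambda\leq Cd^{5/4}K(dr)\beta(A)\sqrt{2^dd!}\,\e^{d/2}.
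\]
Thus $\lambda\leq Cd^{3/2}K(dr)\beta(A)$, and the factor $Cd^{3/2}$ can be absorbed into $K(dr)$.

Finally, let $\Gamma_0=1$ and $\Gamma_k=\sum_iG_k(i)^\top\Gamma_{k-1}G_k(i)$, and let $w_d=1$ and $w_{k-2}=\sum_iG_{k-1}(i)G_k(i)w_k$. Then $\|\tr^jA\|_2^2=w_k^\top\Gamma_kw_k$ for $k=d-2j$. These recursions take $\mathcal{O}(dnr^3)$ operations.
\end{proof}

\emph{Remark.} At high order the natural quantity is $\lambda^{1/d}$. Theorem~\ref{zeig} determines it up to a factor $1+o(1)$ whenever $d/\log^5(2r)\to\infty$. The estimate needs no initial guess and no convexity of the form.

\section{Sharpness of the estimates}\label{examples}
Like the examples in~\cite{CD,Dixon,Var}, the following one consists of nilpotent operators on a graded space.

\begin{proposition}\label{lower}
For $r=4^k$, there are commuting contractions on a Hilbert space of dimension $r$ and a nonzero polynomial $p$ such that
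\[
\|p(T)\|\geq r^{\frac14\log_2\log_2r-1}\max_{|z_j|\leq1}|p(z)|.
\]
Moreover, the factor $K(dr)$ in Theorem~\ref{decomp}(i) and Corollary~\ref{lp} cannot be replaced by a polynomial in $d$ and $r$.
\end{proposition}
\begin{proof}
Let $\omega_i$ be exterior multiplication by the $i$th basis vector on the exterior algebra of $\C^k$. These operators are anticommuting contractions, so the $k^2$ operators $T_{ij}=\omega_i\otimes\omega_j$ are commuting contractions on a space of dimension $4^k$. For $p=\det$ we have
\[
p(T)=k!\,(\omega_1\cdots\omega_k)\otimes(\omega_1\cdots\omega_k),
\]
which has norm $k!$. By Hadamard's inequality, $|p|\leq k^{k/2}$ on the polydisc. The ratio is at least $(k/\e^2)^{k/2}\geq r^{\frac14\log_2\log_2r-1}$.

Now let $A$ be the symmetric tensor of order $k$ with $Ax^k=\det x$. The derivatives of order $j$ span the space of minors of size $k-j$, so the TT rank is at most $4^k$. We have $\|A\|_1=k!$, whereas $|Ax^k|\leq k^{k/2}$ for $\|x\|_\infty\leq1$. The same ratio results.
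\end{proof}

Symmetry is essential. For even $d$, the outer product of $d/2$ identity matrices of size $2$ has TT rank $2$. Its multilinear form is bounded by $1$ on Euclidean unit vectors, while its Frobenius norm is $2^{d/4}$.

Complex vectors are also essential in Theorem~\ref{decomp}. The real tensor with $Ax^d=\re(x_1+\mathrm{i}x_2)^d$ has TT rank $2$ and dominant Z-eigenvalue $1$, but $\|A\|_2=2^{(d-1)/2}$. Hence every decomposition into powers of real unit vectors has exponentially large total size. In this example $\beta(A)=2^{-1/2}$, in agreement with Theorem~\ref{zeig}.

\section{Conclusions and future prospects}
Commuting $r\times r$ matrices satisfy a von Neumann inequality on their convex joint numerical range, with a constant that is quasi-polynomial in $r$ and independent of the number of matrices and of the degree. For symmetric tensors, it follows that a small TT rank forces a complex canonical decomposition of controlled size in every norm. It also gives two-sided estimates for dominant Z-eigenvalues and, in the nonnegative case, for dominant H-eigenvalues.

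Several questions remain open. The logarithm of the optimal constant lies between constant multiples of $\log r\log\log r$ and $\log^5r$, and we have no reason to think that the exponent $5$ is sharp. For a single tensor our bound depends on the order, and we do not know whether this dependence can be removed for every norm, as it can for the families in Theorem~\ref{decomp}(ii). Finally, the results do not cover real H-eigenvalues of tensors with entries of both signs, or the minimal eigenvalues that decide positive definiteness.

\begin{thebibliography}{99}
\bibitem{Ando} T.~And\^o, \emph{On a pair of commutative contractions}, Acta Sci. Math. (Szeged) 24 (1963), 88--90.
\bibitem{Ban} S.~Banach, \emph{\"Uber homogene Polynome in $(L^2)$}, Studia Math. 7 (1938), 36--44.
\bibitem{BLR} M.~Blum, M.~Luby, and R.~Rubinfeld, \emph{Self-testing/correcting with applications to numerical problems}, J. Comput. System Sci. 47 (1993), 549--595.
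\bibitem{BD} F.~F.~Bonsall and J.~Duncan, \emph{Numerical Ranges of Operators on Normed Spaces and of Elements of Normed Algebras}, Cambridge University Press, 1971.
\bibitem{CD} M.~J.~Crabb and A.~M.~Davie, \emph{Von Neumann's inequality for Hilbert space operators}, Bull. London Math. Soc. 7 (1975), 49--50.
\bibitem{Cro} M.~Crouzeix, \emph{Numerical range and functional calculus in Hilbert space}, J. Funct. Anal. 244 (2007), 668--690.
\bibitem{DFLW} H.~Derksen, S.~Friedland, L.-H.~Lim, and L.~Wang, \emph{Theoretical and computational aspects of entanglement}, arXiv:1705.07160.
\bibitem{dSL} V.~de Silva and L.-H.~Lim, \emph{Tensor rank and the ill-posedness of the best low-rank approximation problem}, SIAM J. Matrix Anal. Appl. 30 (2008), 1084--1127.
\bibitem{Dixon} P.~G.~Dixon, \emph{The von Neumann inequality for polynomials of degree greater than two}, J. London Math. Soc. (2) 14 (1976), 369--375.
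\bibitem{DGIJL} P.~Dutta, F.~Gesmundo, C.~Ikenmeyer, G.~Jindal, and V.~Lysikov, \emph{Fixed-parameter debordering of Waring rank}, arXiv:2401.07631.
\bibitem{ES} P.~Eakin and A.~Sathaye, \emph{Prestable ideals}, J. Algebra 41 (1976), 439--454.
\bibitem{Gam} T.~W.~Gamelin, \emph{Uniform Algebras}, Prentice-Hall, 1969.
\bibitem{HIK} H.~Hakula, P.~Ilmonen, and V.~Kaarnioja, \emph{Computation of extremal eigenvalues of high-dimensional lattice-theoretic tensors via tensor-train decompositions}, arXiv:1705.05163.
\bibitem{Hartz} M.~Hartz, \emph{On von Neumann's inequality on the polydisc}, Math. Ann. 391 (2025).
\bibitem{HRS} M.~Hartz, S.~Richter, and O.~M.~Shalit, \emph{von Neumann's inequality for row contractive matrix tuples}, Math. Z. 301 (2022), 3877--3894.
\bibitem{HL} C.~J.~Hillar and L.-H.~Lim, \emph{Most tensor problems are NP-hard}, J. ACM 60 (2013), Art.~45.
\bibitem{John} B.~E.~Johnson, \emph{Approximately multiplicative functionals}, J. London Math. Soc. (2) 34 (1986), 489--510.
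\bibitem{Kaar} V.~Kaarnioja, \emph{On the structure of join tensors with applications to tensor eigenvalue problems}, arXiv:1705.06313.
\bibitem{Lim} L.-H.~Lim, \emph{Singular values and eigenvalues of tensors: a variational approach}, Proc. IEEE CAMSAP, 2005, 129--132.
\bibitem{vN} J.~von Neumann, \emph{Eine Spektraltheorie f\"ur allgemeine Operatoren eines unit\"aren Raumes}, Math. Nachr. 4 (1951), 258--281.
\bibitem{Osel} I.~V.~Oseledets, \emph{Tensor-train decomposition}, SIAM J. Sci. Comput. 33 (2011), 2295--2317.
\bibitem{Qi} L.~Qi, \emph{Eigenvalues of a real supersymmetric tensor}, J. Symbolic Comput. 40 (2005), 1302--1324.
\bibitem{Range} R.~M.~Range, \emph{Holomorphic Functions and Integral Representations in Several Complex Variables}, Springer, 1986.
\bibitem{Shp} A.~Shpilka, \emph{Improved debordering of Waring rank}, arXiv:2502.03150.
\bibitem{Var} N.~Th.~Varopoulos, \emph{On an inequality of von Neumann and an application of the metric theory of tensor products to operators theory}, J. Funct. Anal. 16 (1974), 83--100.
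\end{thebibliography}
\end{document}
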